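\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\def\inv{^{-1}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp limits on local approximations of inverse mass matrices in spectral density computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral density of a finite element pencil $(A,B)$ can be estimated without factoring the mass matrix $B$, by scaling it and replacing $B^{-1}$ and $B^{-1/2}$ with Chebyshev approximations. This paper asks how much better one can do with arbitrary matrices that reach at most $k$ edges across the mesh. For continuous elements of degree $p=1$ or $2$, we prove that the best relative error for $B^{-1}$, in the worst case over all conforming tetrahedral meshes, is exactly $1/T_{k+1}(1+p/2)$, where $T_m$ is the Chebyshev polynomial of degree $m$. For linear elements, diagonal scaling followed by Chebyshev iteration is therefore optimal for every $k$. For quadratic elements, the optimum is attained with a new vertex-patch preconditioner whose condition number is at most $3$. For the covariance of the random starting vectors the corresponding optimal error is $1/T_{2k+1}(1+p/2)$, so this step can be made to converge twice as fast, and no faster. The lower bounds hold for every degree and extend to every dimension $d\ge2$. As an application, we determine the optimal mesh-independent decay factor of the $L^2$-projection for linear and quadratic elements on triangles and tetrahedra.
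\end{abstract}

\section{Introduction}\label{sec:intro}
The \emph{spectral density}, or density of states (DOS), of an $n\times n$ real symmetric pencil $(A,B)$ with $B$ positive definite is the distribution
\[
\phi(t)=\frac1n\sum_{j=1}^n\delta(t-\lambda_j),
\]
where $\lambda_1\le\cdots\le\lambda_n$ are the eigenvalues of $B\inv A$. In finite element applications $B$ is a mass matrix, and for 3D models its factorization can be too costly. Xi, Li, and Saad \cite{XLS} showed that the Kernel Polynomial Method and the Lanczos method can estimate $\phi$ without one. These methods need $B\inv$ at each step and $B^{-1/2}$ for each starting vector. After scaling $B$ by its diagonal, both operators are replaced by Chebyshev approximations of degree $k$. For linear tetrahedral elements the scaled matrix has condition number at most $5$ on every mesh \cite{Wathen}, and the analysis of \cite[Section 2]{XLS} then gives errors $O(\rho^{-k})$ for every $\rho<(3+\sqrt5)/2$.

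A polynomial of degree $k$ has only $k+1$ coefficients, whereas a matrix with the same sparsity pattern typically has on the order of $k^3$ free entries in each row. Sparse approximate inverses and overlapping Schwarz methods use this freedom to adapt to the mesh. One is thus led to ask: \emph{can a local approximation of any kind guarantee a smaller error than scaling followed by a polynomial?}

For linear tetrahedra the answer is no. For elements of degree $p$, we construct tetrahedral meshes on which every approximation of $B\inv$ that reaches at most $k$ edges has a relative error of at least
\begin{equation}\label{eq:intro}
\frac1{T_{k+1}(1+p/2)},
\end{equation}
up to an arbitrarily small loss. For $p=1$ this is precisely the error bound of the diagonally scaled Chebyshev iteration \cite{WathenRees}. We show that (\ref{eq:intro}) is also the exact answer for $p=2$, by constructing a preconditioner with condition number at most $3$ from small matrices attached to the vertices. We do not know whether (\ref{eq:intro}) can be attained for $p\ge3$. These are worst-case statements over meshes of arbitrary shape, which is the setting of the bound in \cite{Wathen}. However, any given rate faster than that of (\ref{eq:intro}) already fails on some shape-regular, quasi-uniform family, and the failure is visible in the DOS itself.

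The treatment of $B^{-1/2}$, in contrast, can be improved. Only the covariance of the starting vector enters its expected spectral weights. For $p=1,2$, the optimal error for this covariance is (\ref{eq:intro}) with $2k$ in place of $k$.

The link between polynomial approximation and the decay of inverses goes back to Demko, Moss, and Smith \cite{DMS}. Tridiagonal examples show that their rate is sharp among all banded positive definite matrices with a given condition number, but this does not decide the question for mass matrices. For these, the closest work concerns the decay of the $L^2$-projection. Crouzeix and Thom\'ee \cite{CT} obtained the factor $0.318$ per layer for linear triangles. Bank and Yserentant \cite{BY} derived decay estimates from vertex-patch preconditioners with Chebyshev acceleration. Diening, Storn, and Tscherpel \cite{DST} found such a preconditioner with condition number at most $(2p+d)/p$ in dimension $d$; see \cite{DLT} for an extension to hybrid meshes. For $p=2$ and $d=2,3$ theirs are the best published estimates that we know of. They are sharp for that particular preconditioner \cite[Remark 3.17]{DST}, which leaves the true decay rate undetermined. We prove that the known factors for linear triangles and tetrahedra are optimal, and we lower those for quadratic ones to their optimal values. Nearly degenerate meshes, on which our examples rely, were used by Oswald \cite{Oswald} to rule out a uniform maximum-norm bound for the projection.

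Section \ref{sec:local} defines local approximations and their error. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:tet} matches them on tetrahedra. Triangles are treated in Section \ref{sec:tri} and the $L^2$-projection in Section \ref{sec:decay}. Section \ref{sec:conc} lists what remains open.

\section{Local approximations of the inverse mass matrix}\label{sec:local}
A \emph{mesh} is a finite conforming set of $d$-simplices in $\mathbb R^d$, $d\ge2$. The distance $\dist(i,j)$ between two vertices is the least number of edges in a path joining them. Let $V$ be the space of continuous piecewise polynomials of degree at most $p\ge1$, with no boundary conditions. If $\varphi_i$ is the hat function of vertex $i$, a basis of $V$ is given by the products $\varphi^\alpha=\prod_i\varphi_i^{\alpha_i}$, where $|\alpha|=p$ and the support of $\alpha$ is the vertex set of a face of the mesh. We identify functions with their coefficient vectors, so that the mass matrix satisfies $u^TBu=\|u\|^2$, the squared $L^2$ norm.

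Let $V_i$ be the span of the $\varphi^\alpha$ with $\alpha_i>0$. It consists of the functions that vanish on all faces not containing $i$. A symmetric matrix $G$ has \emph{radius} $k$ if it is a sum of terms $vw^T$ with $v\in V_i$, $w\in V_j$, and $\dist(i,j)\le k$. A matrix $Z$ with $n$ rows is a \emph{factor of radius} $k$ if each of its columns lies in $\sum_{i:\,\dist(i,j)\le k}V_i$ for some vertex $j$. In that case $ZZ^T$ has radius $2k$.

Each $V_i$ is also spanned by nodal basis functions, so nothing changes if the nodal basis is used. For $p=1$, having radius $k$ means having the sparsity pattern of $B^k$. For every $p$, the degree $k$ approximations of $B\inv$ and $B^{-1/2}$ in \cite{XLS} give, once the scaling is undone, a matrix and a factor of radius $k$.

\subsection{Measuring the error}
We measure the quality of $G\approx B\inv$ by
\[
\eta(G)=\|I-B^{1/2}GB^{1/2}\|_2 .
\]
This quantity governs both uses of $B$ in a DOS computation. If $\eta(G)<1$, Ostrowski's theorem on congruences shows that the ordered eigenvalues of $GA$ satisfy $|\tilde\lambda_j-\lambda_j|\le\eta(G)|\lambda_j|$, and equality holds for some $j$ when $A=B$. Next, let $w=Zv$ be a starting vector, where $v$ is standard normal. Its weight $(u^TBw)^2$ on a $B$-normalized eigenvector $u$ has expectation within $\eta(ZZ^T)$ of the ideal value $1$. Our goal is thus to find
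\[
E_k(d,p)=\sup_{\text{meshes}}\ \inf_{G}\ \eta(G),\qquad
F_k(d,p)=\sup_{\text{meshes}}\ \inf_{Z}\ \eta(ZZ^T),
\]
where $G$ and $Z$ have radius $k$ and may depend on the whole mesh in any way. Clearly $F_k\ge E_{2k}$.

We say that a vector $f$ is \emph{carried} by a vertex set $X$ if $f_\alpha=0$ unless the support of $\alpha$ lies in $X$. Suppose that $f$ and $f'$ are carried by sets at distance greater than $k$, and that $G$ has radius $k$. Then $f^TGf'=0$, and therefore
\begin{equation}\label{eq:basic}
|f^TB\inv f'|\le\eta(G)\,\|f\|_{B\inv}\|f'\|_{B\inv},
\qquad \|f\|_{B\inv}^2=f^TB\inv f .
\end{equation}

\subsection{Background: Chebyshev acceleration}
Let $C$ be symmetric positive definite, with the spectrum of $CB$ in $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa>1$. Set $\xi=(\kappa+1)/(\kappa-1)$ and define the polynomial $g_k$ of degree $k$ by
\[
1-t\,g_k(t)=T_{k+1}\Big(\xi-\frac{2t}{(\kappa-1)\mu}\Big)\Big/T_{k+1}(\xi).
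\]
Since $|T_{k+1}|\le1$ on $[-1,1]$, we have the classical estimate
\begin{equation}\label{eq:cheb}
\eta\big(g_k(CB)C\big)\le 1/T_{k+1}(\xi).
\end{equation}
The first part of the next lemma is the argument of \cite{BY}. The second is related to Chebyshev accelerated samplers, whose covariance also converges at the squared rate \cite{FoxParker}.

\begin{lemma}\label{lem:cheb}
Suppose in addition that $C=\sum_iZ_iZ_i^T$, where the columns of $Z_i$ lie in $V_i$. Then $g_k(CB)C$ has radius $k$. Moreover, there is a factor $Z$ of radius $k$ with $\eta(ZZ^T)\le1/T_{2k+1}(\xi)$, which can be applied to a vector with $k$ products with $CB$.
\end{lemma}
\begin{proof}
We have $Z_i^TBZ_j=0$ unless $\dist(i,j)\le1$. By induction, the columns of $(CB)^mZ_j$ lie in the sum of the $V_i$ with $\dist(i,j)\le m$. This proves the first claim.

Since $2k+1$ is odd and $\xi>1$, the difference $T_{2k+1}(\xi)-T_{2k+1}(x)$ has the sign of $\xi-x$ for all real $x$. Hence $g_{2k}\ge0$ on $\mathbb R$, and so $g_{2k}=s_1^2+s_2^2$ with real polynomials of degree at most $k$. Let $Y$ consist of all the $Z_i$ side by side, and put $Z=[s_1(CB)Y,\ s_2(CB)Y]$. This factor has radius $k$, and $ZZ^T=g_{2k}(CB)C$, so (\ref{eq:cheb}) applies. Finally, $Zv$ has the form $\sum_{m\le k}(CB)^my_m$, which is evaluated by Horner's rule.
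\end{proof}

\section{A lower bound for all degrees}\label{sec:lower}
Split the $d+1$ vertices of a simplex as evenly as possible, into $a=\lfloor(d+1)/2\rfloor$ and $b=d+1-a$, and define
\begin{equation}\label{eq:xi}
\xi_{d,p}=\sqrt{\Big(1+\frac pa\Big)\Big(1+\frac pb\Big)},\qquad
\rho_{d,p}=\xi_{d,p}+\sqrt{\xi_{d,p}^2-1}.
\end{equation}
In particular, $\xi_{3,p}=1+p/2$. For $d=3$ our example is a chain of tetrahedra, each joined to its two neighbors along opposite edges. Elements of tiny volume insulate the chain from the rest of the mesh. We first analyze one link.

\subsection{A slab with strongly coupled faces}
Fix $0<\varepsilon<1$ and consider the slab $[0,1]\times[0,3]^{d-1}$, whose first coordinate $t$ we regard as vertical. On the plane $t=s$, for $s=0,1$, place the tensor grid whose points in the horizontal direction $m$ are $0,\ h_m^s,\ h_m^s+\varepsilon,\ 3$, where
\[
(h_m^0,h_m^1)=(1,\varepsilon)\quad(1\le m<a),\qquad
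(h_m^0,h_m^1)=(\varepsilon,1)\quad(a\le m<d).
\]
The convex hull of a bottom box and the corresponding top box is called a \emph{cell}. The cells are combinatorial cubes and tile the slab face to face. We divide each of them into $d!$ simplices by Kuhn's rule: a simplex is spanned by an edge path that starts at the least vertex of the cell and takes one step in each of the $d$ directions. This is the pulling triangulation for the lexicographic order of the grid indices, so it is a conforming mesh; see \cite{DRS}.

Suppose that the two boxes of a cell have side lengths $\ell_m^0$ and $\ell_m^1$, and that a path takes the directions in a set $J$ before its vertical step. The resulting simplex has $|J|+1$ vertices on the bottom plane, and its volume is
\[
\frac1{d!}\prod_{m\in J}\ell_m^0\prod_{m\notin J}\ell_m^1 .
\]
In the corner cell at the origin, call the simplices with $J=\{1,\ldots,a-1\}$ the \emph{core}. Each has volume $1/d!$, with $a$ vertices on the bottom and $b$ on the top. Every other simplex that meets the corner cell has volume at most $\varepsilon$.

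For coefficient vectors $z_0,z_1$ on the two planes, let $H(z_0,z_1)$ be the minimum of $\|u\|^2$ over all $u\in V$ with these traces. This is a positive definite quadratic form, given by a Schur complement of the mass matrix. Denote its blocks by $H_{00},H_{01},H_{10},H_{11}$, and set $\gamma_\varepsilon=\|H_{00}^{-1/2}H_{01}H_{11}^{-1/2}\|_2<1$. The singular value decomposition gives
\begin{equation}\label{eq:flip}
\max_{(z_0,z_1)\ne0}\frac{H(z_0,-z_1)}{H(z_0,z_1)}=\frac{1+\gamma_\varepsilon}{1-\gamma_\varepsilon}.
\end{equation}

\begin{lemma}\label{lem:slab}
We have $\liminf_{\varepsilon\to0}\gamma_\varepsilon\ge1/\xi_{d,p}$.
\end{lemma}
\begin{proof}
A core simplex consists of the points $(1-t)x+tx'$, with $x$ in its bottom face and $x'$ in its top face. In these coordinates its volume element is a constant multiple of $w(t)\,dt\,dx\,dx'$, where $w$ is the probability density proportional to $t^{b-1}(1-t)^{a-1}$.

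Let $h(s_0,s_1)$ be the minimum of $\int_0^1\psi^2w$ over polynomials $\psi$ of degree at most $p$ with $\psi(0)=s_0$ and $\psi(1)=s_1$. The matrix of $h$ is the inverse of $(R(i,j))_{i,j=0,1}$, where $R$ is the reproducing kernel of these polynomials for the weight $w$. Now $R(0,\cdot)$ is orthogonal to all polynomials of lower degree for the weight $t^b(1-t)^{a-1}$, and $R(1,\cdot)$ has the same property for $t^{b-1}(1-t)^a$. The endpoint values of the Jacobi polynomials \cite[Section 4.1]{Szego} give
\[
\frac{|R(0,1)|}{R(0,0)}=\binom{p+a-1}{p}\Big/\binom{p+b}{p},\qquad
\frac{|R(0,1)|}{R(1,1)}=\binom{p+b-1}{p}\Big/\binom{p+a}{p}.
\]
The product of these ratios is $ab/((p+a)(p+b))=\gamma^2$, where $\gamma=1/\xi_{d,p}$. As in (\ref{eq:flip}), we can therefore choose $s_0,s_1$ with $h(s_0,s_1)=1$ and $h(s_0,-s_1)=(1+\gamma)/(1-\gamma)$. Let $\psi$ be the minimizer for $(s_0,s_1)$.

Let $u\in V$ equal $\psi(t)$ on the corner cell and have all its other coefficients zero, and let $z_0,z_1$ be its traces. Since $t$ is the sum of the hat functions of the top vertices, the coefficients of $u$ do not depend on $\varepsilon$. Moreover, $u$ vanishes on all simplices that do not meet the corner cell. If $m_0$ is the volume of the core, it follows that
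\[
H(z_0,z_1)\le\|u\|^2=m_0+O(\varepsilon).
\]
On the other hand, consider any function in $V$ with traces $z_0,-z_1$. On each segment $[x,x']$ of a core simplex it is a polynomial of degree at most $p$ with end values $s_0,-s_1$. Hence $H(z_0,-z_1)\ge m_0(1+\gamma)/(1-\gamma)$. Since $m_0$ does not depend on $\varepsilon$, the claim follows from (\ref{eq:flip}).
\end{proof}

\subsection{Stacking the slabs}
Let $\mathcal T_{\varepsilon,L}$ be the mesh of $[0,L]\times[0,3]^{d-1}$ obtained by reflecting the slab successively in the planes $t=1,\ldots,L-1$. Vertices on the planes $t=l$ and $t=m$ are at distance at least $|l-m|$. We take $\varepsilon$ small enough that $\gamma_\varepsilon>0$, and define $\tau>0$ by $\cosh\tau=1/\gamma_\varepsilon$. The reflections make part of $B\inv$ explicit.

\begin{lemma}\label{lem:chain}
On $\mathcal T_{\varepsilon,L}$ there are vectors $f_0,\ldots,f_L$, with $f_l$ carried by the vertices of the plane $t=l$, such that for $l\le m$
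\begin{equation}\label{eq:green}
f_l^TB\inv f_m=\frac{\cosh(l\tau)\cosh((L-m)\tau)}{\tanh\tau\,\sinh(L\tau)}\ \ge\ \frac12\,e^{-(m-l)\tau}.
\end{equation}
The matrix $(f_l^TB\inv f_m)_{l,m}$ has norm at most $1/(1-\gamma_\varepsilon)$.
\end{lemma}
\begin{proof}
Eliminate from $B$ all unknowns that do not belong to one of the planes $t=0,\ldots,L$. The Schur complement $\hat H$ is assembled from one copy of $H$ for each slab, with the even planes in the role of $z_0$ and the odd planes in the role of $z_1$. Its inverse is the corresponding principal submatrix of $B\inv$.

By the definition of $\gamma_\varepsilon$ there are vectors $e_0,e_1$ with
\[
e_s^TH_{ss}e_s=1,\qquad H_{01}e_1=-\gamma_\varepsilon H_{00}e_0,\qquad H_{10}e_0=-\gamma_\varepsilon H_{11}e_1 .
\]
With $s=l\bmod2$, let $\hat e_l$ and $f_l$ equal $e_s$ and $H_{ss}e_s$, respectively, on the plane $t=l$ and vanish elsewhere. Then $f_l^T\hat e_m=\delta_{lm}$ and $\hat H\hat e_m=\sum_lW_{lm}f_l$, where $W$ is tridiagonal with diagonal $(1,2,\ldots,2,1)$ and off-diagonal entries $-\gamma_\varepsilon$. Thus $f_l^TB\inv f_m=(W\inv)_{lm}$. The norm bound follows from $W\succeq(1-\gamma_\varepsilon)I$.

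The vector $(\cosh l\tau)_l$ is annihilated by all rows of $W$ except the last, which gives $\tanh\tau\sinh(L\tau)$. Together with its mirror image, this yields the formula for $W\inv$ in (\ref{eq:green}). The inequality follows from $\cosh x\ge e^x/2\ge\sinh x$ and $\tanh\tau\le1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $d\ge2$, $p\ge1$, and $k\ge0$,
\[
E_k(d,p)\ge\frac1{T_{k+1}(\xi_{d,p})},\qquad F_k(d,p)\ge\frac1{T_{2k+1}(\xi_{d,p})}.
\]
\end{theorem}
\begin{proof}
Take $L=k+1$ and apply (\ref{eq:basic}) to $f_0$ and $f_L$. By (\ref{eq:green}), every $G$ of radius $k$ satisfies $\eta(G)\ge1/\cosh(L\tau)=1/T_{k+1}(1/\gamma_\varepsilon)$. Let $\varepsilon\to0$ and use Lemma \ref{lem:slab}. The second bound follows from $F_k\ge E_{2k}$.
\end{proof}

Theorem \ref{thm:lower} lets the elements degenerate, and it only concerns the worst eigenvalue, which carries a weight of $1/n$ in the DOS. Neither feature is responsible for the rate. In the next result, the left-hand side is the Wasserstein distance between the DOS of the pencil with $A=B$, which is $\delta(t-1)$, and the DOS obtained when $B\inv$ is replaced by $G$.

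\begin{theorem}\label{thm:dos}
Fix $d\ge2$, $p\ge1$, and $\rho>\rho_{d,p}$. There are $\varepsilon,c>0$ such that, for all $k\ge0$ and $L>2k$, and for every $G$ of radius $k$ on $\mathcal T_{\varepsilon,L}$, the eigenvalues $\tilde\lambda_j$ of $GB$ satisfy
\[
\frac1n\sum_{j=1}^n|\tilde\lambda_j-1|\ge c\,\rho^{-k}.
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:slab} we can fix $\varepsilon$ with $e^\tau\le\rho$. Put $\Delta=I-B^{1/2}GB^{1/2}$ and $\Phi=B^{-1/2}[f_0,\ldots,f_L]$. The nuclear norm $\|\Delta\|_*$ equals $\sum_j|\tilde\lambda_j-1|$. Since $f_l^TGf_{l+k+1}=0$, the $(k+1)$st superdiagonal of $\Phi^T\Delta\Phi$ consists of $L-k\ge L/2$ entries of the form (\ref{eq:green}). The sum of any diagonal of a matrix is at most its nuclear norm, so
\[
\frac L4\,\rho^{-k-1}\le\|\Phi^T\Delta\Phi\|_*\le\|\Phi\|_2^2\,\|\Delta\|_*\le\frac{\|\Delta\|_*}{1-\gamma_\varepsilon}.
\]
Finally, $n$ is at most $L$ times the number of unknowns in one slab.
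\end{proof}

For fixed $\varepsilon$, the meshes $\mathcal T_{\varepsilon,L}$ consist of congruent copies of finitely many simplices. They are shape-regular and quasi-uniform, with constants that depend on $\varepsilon$ but not on $k$ or $L$.

\section{Optimal approximations on tetrahedra}\label{sec:tet}
By Lemma \ref{lem:cheb}, the bounds of Theorem \ref{thm:lower} are attained for $d=3$ as soon as we have a vertex-patch preconditioner with $\kappa=1+4/p$. For $p=1$ diagonal scaling is one. For $p=2$ we need $\kappa=3$, whereas \cite{DST} gives $7/2$.

\subsection{A preconditioner for quadratic elements}
Let $d=3$ and $p=2$. For $u_i=v_i\varphi_i^2+\sum_jc_{ij}\varphi_i\varphi_j\in V_i$, define
\begin{equation}\label{eq:qi}
q_i(u_i)=\sum_{K\ni i}\frac{|K|}{840}\Big[\frac{28}3v_i^2+6\sum_jc_{ij}^2+12\Big(\frac73v_i+\sum_jc_{ij}\Big)^2\Big],
\end{equation}
where $j$ runs over the other three vertices of the tetrahedron $K$. Let $Q_i$ be the matrix of this positive definite form, let $P_i$ be the inclusion of $V_i$ in $V$, and set
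\begin{equation}\label{eq:C}
C=\sum_iP_iQ_i\inv P_i^T .
\end{equation}
The order of $Q_i$ is one more than the number of edges at $i$. These are the only matrices that have to be factored.

\begin{proposition}\label{prop:P2}
On every tetrahedral mesh, the spectrum of $CB$ lies in $[1/3,1]$.
\end{proposition}
\begin{proof}
We use the additive Schwarz identity \cite[Lemma 2.5]{TW},
\[
u^TC\inv u=\min\Big\{\sum_iq_i(u_i):\ u_i\in V_i,\ \sum_iu_i=u\Big\}.
\]
Write $u=\sum_iv_i\varphi_i^2+\sum_{i<j}w_{ij}\varphi_i\varphi_j$, with $w_{ji}=w_{ij}$. A splitting of $u$ is a choice of numbers with $c_{ij}+c_{ji}=w_{ij}$. We show that $\|u\|^2\le\sum_iq_i(u_i)$ for every splitting, and that $\sum_iq_i(u_i)\le3\|u\|^2$ for the splitting
\begin{equation}\label{eq:split}
c_{ij}=\tfrac12w_{ij}-\tfrac1{12}(v_i-v_j).
\end{equation}
This gives $B\preceq C\inv\preceq3B$. Since (\ref{eq:split}) involves only the edge $ij$, it suffices to prove both inequalities on one tetrahedron $K$, with vertices $1,\ldots,4$.

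Let $Q$ be the sum of the four brackets in (\ref{eq:qi}) that belong to $K$. From $\int_K\varphi^\alpha=|K|\,\alpha!/840$ for $|\alpha|=4$, we obtain $\int_Ku^2=|K|M/840$, where
\[
M=\frac14\Big(\sum_ir_i\Big)^2+\sum_ir_i^2+4\sum_iv_i^2+\sum_{i<j}w_{ij}^2,\qquad r_i=4v_i+\sum_{j\ne i}w_{ij}.
\]
We decompose the coefficients orthogonally as
\[
v_i=\bar v+x_i,\qquad c_{ij}=\bar c+\tfrac12(y_i+y_j)+\tfrac12(z_i-z_j)+e_{ij}+o_{ij}\quad(i\ne j).
\]
Here $x,y,z\in\mathbb R^4$ have zero sum, $e$ is symmetric, $o$ is antisymmetric, and both have zero diagonal and zero row sums. With Euclidean and Frobenius norms denoted by $|\cdot|$, we have
\begin{align*}
\sum_{j\ne i}c_{ij}&=3\bar c+y_i+2z_i, &
\sum_{i\ne j}c_{ij}^2&=12\bar c^2+|y|^2+2|z|^2+|e|^2+|o|^2,\\
r_i&=4\bar v+6\bar c+4x_i+2y_i, &
\sum_{i<j}w_{ij}^2&=24\bar c^2+2|y|^2+2|e|^2 .
\end{align*}
Therefore $M=4M_0+M_1+2|e|^2$ and $Q=4N_0+N_1+6|e|^2+6|o|^2$, where
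\begin{align*}
M_0&=36\bar v^2+96\bar v\bar c+78\bar c^2, &
M_1&=6|y+\tfrac43x|^2+\tfrac{28}3|x|^2,\\
N_0&=\tfrac{224}3\bar v^2+168\bar v\bar c+126\bar c^2, &
N_1&=\tfrac{28}3|x|^2+6|y|^2+12|z|^2+12|\tfrac73x+y+2z|^2 .
\end{align*}
The inequality $M\le Q$ follows from the identities
\begin{align}
N_0-M_0&=3(3\bar v+4\bar c)^2+\tfrac{35}3\bar v^2,\nonumber\\
N_1-M_1&=12|\tfrac53x+y+2z|^2+12|\tfrac43x+z|^2.\label{eq:sos}
\end{align}
For the splitting (\ref{eq:split}) we have $z=-x/6$ and $o=0$. Then (\ref{eq:sos}) becomes
\[
N_1-M_1=12|y+\tfrac43x|^2+\tfrac{49}3|x|^2=2M_1-\tfrac73|x|^2 .
\]
Since $3M_0-N_0=\frac43(5\bar v+9\bar c)^2$, we conclude that
\[
3M-Q=\tfrac{16}3(5\bar v+9\bar c)^2+\tfrac73|x|^2\ge0 .
\]
\end{proof}

\subsection{The exact minimax errors}
The upper and lower bounds now meet.

\begin{theorem}\label{thm:main}
For $p\in\{1,2\}$ and every $k\ge0$,
\[
E_k(3,p)=\frac1{T_{k+1}(1+p/2)},\qquad F_k(3,p)=\frac1{T_{2k+1}(1+p/2)}.
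\]
These errors are guaranteed by the approximations of Lemma \ref{lem:cheb}, with $C=\operatorname{diag}(B)\inv$ for $p=1$ and with $C$ given by (\ref{eq:C}) for $p=2$. For $p=1$, the bounds of Theorem \ref{thm:lower} are equalities in every odd dimension $d\ge3$.
\end{theorem}
\begin{proof}
For $p=1$, each element matrix is a multiple of $I+\mathbf 1\mathbf 1^T$, of order $d+1$. As in \cite{Wathen}, diagonal scaling therefore gives $\kappa=d+2$ and $\xi=1+2/(d+1)$, which equals $\xi_{d,1}$ when $d$ is odd. For $p=2$ and $d=3$, Proposition \ref{prop:P2} gives $\kappa=3$ and $\xi=2=\xi_{3,2}$. In both cases Lemma \ref{lem:cheb} and (\ref{eq:cheb}) match Theorem \ref{thm:lower}.
\end{proof}

As an illustration, consider the tolerance $10^{-3}$ used in \cite{XLS}. Since $T_7(3/2)=421.5$ and $T_8(3/2)=1103.5$, the smallest radius that guarantees $\eta\le10^{-3}$ for linear tetrahedra is $7$ for the inverse and $4$ for the starting vectors. For quadratic tetrahedra, $T_5(2)=362$ and $T_6(2)=1351$, and the two radii are $5$ and $3$. The case $k=0$ shows that the condition numbers $5$ and $3$ are the best that any vertex-patch preconditioner can guarantee.

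\section{Triangular meshes}\label{sec:tri}
The vertices of a triangle cannot be split evenly. Here $\xi_{2,1}=\sqrt3$ and $\xi_{2,2}=\sqrt6$, whereas the bound $\kappa\le4$ for diagonally scaled linear elements only gives $\xi=5/3$. We show that the rates of Section \ref{sec:lower} are nevertheless the right ones, by arguing layer by layer in the spirit of \cite{CT}. Throughout this section $d=2$, $p\in\{1,2\}$, $\gamma=1/\xi_{2,p}$, and $\kappa=(1+\gamma)/(1-\gamma)$.

Suppose that the vertices are given signs $\sigma_i=\pm1$. Call $\varphi^\alpha$ \emph{pure} if all vertices in the support of $\alpha$ have the same sign, and \emph{mixed} otherwise.

\begin{lemma}\label{lem:flip}
For every $u\in V$ there is $\tilde u\in V$ with $\|\tilde u\|^2\le\kappa\|u\|^2$ whose pure coefficients are those of $u$ multiplied by the corresponding signs.
\end{lemma}
\begin{proof}
For $p=1$ this determines $\tilde u$. For $p=2$, let $v_i$ be the coefficient of $\varphi_i^2$ in $u$, and give each mixed $\varphi_i\varphi_j$ the coefficient
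\[
\frac{2\gamma-1}{1-\gamma}\,(\sigma_iv_i+\sigma_jv_j).
\]
We check the inequality on each triangle. If its three signs agree, then $\tilde u=\pm u$ there. Otherwise, since reversing all signs only negates $\tilde u$, we may assume that they are $+,-,-$.

For $p=1$, the element matrix is a multiple of $I+\mathbf 1\mathbf 1^T$. Its off-diagonal block, normalized as in (\ref{eq:flip}), has norm $1/\sqrt3=\gamma$, which gives the claim.

For $p=2$, call the barycentric coordinates $x,y,y'$ and put $s=y+y'$. Scale the inner product so that $(\varphi^\alpha,\varphi^\beta)=(\alpha+\beta)!$. The mixed functions are spanned by the orthogonal pair $xs$ and $x(y-y')$, with squared norms $12$ and $4$. Their orthogonal complement is spanned by
\[
e_0=x^2-xs,\quad e_1=s^2-2xs,\quad e_2=y^2-4yy'+y'^2,\quad e_3=(y-y')(s-2x).
\]
These have squared norms $12,72,24,24$, and they are mutually orthogonal except that $(e_0,e_1)=-12$. If $u=\sum_mc_me_m$ plus mixed terms, then a comparison of coefficients gives $\tilde u=c_0e_0-c_1e_1-c_2e_2-c_3e_3+w$, where
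\[
(1-\gamma)w=\big(z+(1-2\gamma)c_2\big)\,xs-c_3\,x(y-y'),\qquad z=\gamma c_0-c_1 .
\]
Using $(\kappa+1)/(\kappa-1)=1/\gamma=6\gamma$, we obtain on this triangle
\[
\kappa\|u\|^2-\|\tilde u\|^2\ge(\kappa-1)(72z^2+24c_2^2+24c_3^2)-\|w\|^2 .
\]
The right-hand side is nonnegative, because $(1-\gamma)^2(\kappa-1)=2\gamma(1-\gamma)>1/3$, while
\[
(1-\gamma)^2\|w\|^2=12\big(z+(1-2\gamma)c_2\big)^2+4c_3^2\le24z^2+8c_2^2+8c_3^2 .
\]
\end{proof}

\begin{lemma}\label{lem:decay}
If $f$ and $f'$ are carried by vertex sets $X$ and $X'$ at distance at least $L\ge1$, then
\[
|f^TB\inv f'|\le\|f\|_{B\inv}\|f'\|_{B\inv}/T_L(\xi_{2,p}).
\]
\end{lemma}
\begin{proof}
For $l<L$ let $X_l$ be the set of vertices at distance $l$ from $X$, and let $X_L$ contain all the others. Give $X_l$ the sign $(-1)^l$. Every triangle meets at most two of these sets, and they are consecutive. Eliminating the mixed unknowns therefore leaves a block tridiagonal Schur complement $\hat H$, with one block for each $X_l$.

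Let $\Sigma=\operatorname{diag}((-1)^lI)$. Since $z^T\hat Hz$ is the least squared norm of a function with pure coefficients $z$, Lemma \ref{lem:flip} gives $\Sigma\hat H\Sigma\preceq\kappa\hat H$, and hence also $\hat H\preceq\kappa\Sigma\hat H\Sigma$. The block diagonal part $D=(\hat H+\Sigma\hat H\Sigma)/2$ thus satisfies
\[
\tfrac12(1+\kappa\inv)\hat H\preceq D\preceq\tfrac12(1+\kappa)\hat H,
\]
and the ratio of these two constants is $\kappa$. The matrix $g_{L-1}(D\inv\hat H)D\inv$ has a zero block in position $(0,L)$. Apply (\ref{eq:cheb}) and the argument of (\ref{eq:basic}) to $\hat H$, and recall that $\hat H\inv$ is a principal submatrix of $B\inv$.
\end{proof}

Overlapping local solves turn this decay into a sparse approximation.

\begin{theorem}\label{thm:tri}
Let $p\in\{1,2\}$ and $k\ge1$. Suppose that a triangular mesh has at most $N$ vertices within distance $k+1$ of any vertex. Then there is a matrix $G$ of radius $k$ with $\eta(G)\le c\sqrt N\rho_{2,p}^{-k}$, where $c$ is an absolute constant.
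\end{theorem}
\begin{proof}
Following \cite{DST}, define $R_i:V\to V_i$ by $R_i\varphi^\alpha=(\alpha_i/p)\varphi^\alpha$. Then $\sum_iR_i=I$. By affine equivalence, $\|R_iv\|\le c_1\|v\|_{\omega_i}$, where $\omega_i$ is the union of the triangles at $i$ and $c_1$ is absolute. Let $\Pi_i$ be the $L^2$-projection onto the sum of the $V_j$ with $\dist(i,j)\le k$, and let $\Omega_i$ be the union of the corresponding $\omega_j$. Define $G_0$ by $G_0Bu=\sum_iR_i\Pi_iu$. Since $\Pi_iu$ depends only on the numbers $w^TBu$ with $w$ in these $V_j$, the matrix $G=(G_0+G_0^T)/2$ has radius $k$.

Put $r_i=u-\Pi_iu$, so that $\|r_i\|_{\Omega_i}\le\|u\|_{\Omega_i}$. On the mesh $\Omega_i$, the load vector $(\int_{\Omega_i}r_i\varphi^\alpha)_\alpha$ is carried by the vertices at distance $k+1$ from $i$. The vector $(\int_{\omega_i}r_i\varphi^\alpha)_\alpha$ is carried by those at distance at most $1$. Lemma \ref{lem:decay} on this mesh gives $\|r_i\|_{\omega_i}^2\le\|r_i\|_{\omega_i}\|r_i\|_{\Omega_i}/T_k(\xi_{2,p})$. Each triangle lies in three of the $\omega_i$ and in at most $N$ of the $\Omega_i$, so
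\[
\|u-G_0Bu\|^2=\Big\|\sum_iR_ir_i\Big\|^2\le3c_1^2\sum_i\|r_i\|_{\omega_i}^2\le\frac{3c_1^2N}{T_k(\xi_{2,p})^2}\,\|u\|^2 .
\]
This bounds $\|I-B^{1/2}G_0B^{1/2}\|_2$, and taking the symmetric part does not increase the norm. Finally, $T_k(\xi_{2,p})\ge\rho_{2,p}^k/2$.
\end{proof}

On the meshes of Theorem \ref{thm:dos} we have $N=O(k)$. Hence $\rho_{2,p}$ is the optimal rate on families of triangular meshes for which $N$ grows polynomially with $k$.

\section{Application: Decay of the $L^2$-projection}\label{sec:decay}
Let $\Pi$ be the $L^2$-projection onto $V$. Its decay factor controls how strongly a mesh may be graded in the stability results of \cite{BY,CT,DST}. The preceding sections determine this factor in four cases.

\begin{corollary}\label{cor:decay}
Let $d\in\{2,3\}$ and $p\in\{1,2\}$. Suppose that $u,v\in L^2$ are supported in two unions of elements whose vertex sets are at distance at least $L\ge1$. Then
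\[
|(\Pi u,v)|\le\frac{\|u\|\,\|v\|}{T_L(\xi_{d,p})}\le2\rho_{d,p}^{-L}\,\|u\|\,\|v\| .
\]
For every $\rho>\rho_{d,p}$ there is a shape-regular, quasi-uniform family of meshes on which no bound $c\rho^{-L}\|u\|\,\|v\|$ holds.
\end{corollary}
\begin{proof}
The load vectors $f,f'$ of $u,v$ are carried by the two vertex sets. They satisfy $(\Pi u,v)=f^TB\inv f'$ and $\|f\|_{B\inv}=\|\Pi u\|\le\|u\|$, and likewise for $f'$. The estimate follows from Lemma \ref{lem:decay} for $d=2$, and from (\ref{eq:basic}) and Theorem \ref{thm:main} with $k=L-1$ for $d=3$.

For the second claim, fix $\varepsilon$ with $e^\tau<\rho$ and consider $\mathcal T_{\varepsilon,L+2}$. The vectors $f_0$ and $f_{L+2}$ of Lemma \ref{lem:chain} are the load vectors of functions $u$ and $v$ supported in the first and the last slab. These functions are obtained by solving with the mass matrix of one slab, so their norms are bounded independently of $L$. By (\ref{eq:green}), $(\Pi u,v)\ge\frac12e^{-(L+2)\tau}$.
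\end{proof}

Table \ref{tab:decay} compares these factors with the earlier bounds.

\begin{table}[htb]
\begin{center}
\begin{tabular}{l|c|c}
Element & Earlier upper bound & Optimal factor $1/\rho_{d,p}$\\ \hline
Linear triangle & $0.318$ \cite{CT} & $\sqrt3-\sqrt2\approx0.318$\\
Quadratic triangle & $0.268$ \cite{DST} & $\sqrt6-\sqrt5\approx0.213$\\
Linear tetrahedron & $0.382$ \cite{BY,DST} & $(3-\sqrt5)/2\approx0.382$\\
Quadratic tetrahedron & $0.303$ \cite{DST} & $2-\sqrt3\approx0.268$\\ \hline
\end{tabular}
\end{center}
\caption{Decay factor per layer of the $L^2$-projection on arbitrary conforming meshes.}\label{tab:decay}
\end{table}

\section{Conclusion}\label{sec:conc}
For linear tetrahedral elements, the rate at which $B\inv$ is approximated in the factorization-free DOS methods of \cite{XLS} is the best that any local approximation can guarantee on all meshes. The starting vectors can be generated at exactly twice that rate. For quadratic tetrahedra, the preconditioner (\ref{eq:C}) takes the place of diagonal scaling and is optimal in the same sense. A better guarantee must therefore come from nonlocal operations, from restrictions on the mesh, or from a different finite element space.

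Two questions remain. For $p\ge3$ we have proved only the lower bounds, and it would be interesting to know whether a vertex-patch preconditioner with condition number $1+4/p$ exists on tetrahedra. For linear and quadratic triangles we have found the optimal rates under polynomial growth of the mesh, but not the values of $E_k(2,p)$.

\end{document}
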